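# Which Gradient Methods Can Be Parallelized?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batching parallelizes a gradient method by replacing it with a different method. We ask how many parallel rounds are needed to compute the iterates of the original one. We answer this for every fixed-step first-order method on smooth convex losses: the number of rounds per digit of accuracy is, up to constants, the reciprocal of a *phase margin* that semidefinite programming computes from the step sizes. The dual program yields an accelerated parallel algorithm, and the primal yields a hard instance for all randomized algorithms. We also show that every method which stays stable when its steps are doubled has a near-linear speedup, down to the square root of its depth.

## 1 Introduction

We study first-order methods that process convex, smooth losses $f_1,\dots,f_m$ by the rule

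$$w_t=a_t-\sum_{s<t}K_{ts}\nabla f_s(w_s),\qquad t=1,\dots,m. \tag{1}$$

The starting points $a_t$ and the scalars $K_{ts}$ are fixed in advance. Stochastic gradient descent (SGD) is the case of constant $K_{ts}$. Other choices give momentum and accelerated methods, delayed, local and decentralized SGD, alternating projections, and Douglas–Rachford splitting.

Each gradient in (1) must wait for the earlier ones. Cotter, Shamir, Srebro and Sridharan [1] studied mini-batching as a remedy. For $n$ batches of size $b$ and optimal loss $L^\star$, they gave the accelerated excess risk bound
$$\tilde O\Big(\sqrt{L^\star/(bn)}+1/(\sqrt b\,n)+1/n^2\Big).$$
Woodworth and Srebro [2] improved the middle term to the optimal $1/(bn)$. These results preserve the worst-case risk of a sequential method, but they change its output. They leave open whether the method itself has to be run sequentially.

This paper determines how sequential each method (1) is. Our contributions are as follows.

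- We define a function $\Gamma_K(\theta)$, computable by semidefinite programming. It measures how much the method amplifies perturbations when gradients may violate co-coercivity by an angle of about $\theta$.
- For every $K$, we give an algorithm that reproduces the whole run in $n$ rounds with error about $\Gamma_K(\theta)e^{-\theta n/4}$.
- For every $K$, we prove a converse against all randomized algorithms, with any dimension-independent number of processors.
- We give a second algorithm, using a near-linear number of gradients, for all methods that tolerate doubled step sizes.

The characterization separates methods that ordinary stability does not. Alternating proximal steps and Douglas–Rachford splitting are both nonexpansive. At inverse-polynomial accuracy, $m$ steps of the first take $\tilde\Theta(\sqrt m)$ rounds, while $m$ steps of the second take $\Theta(m)$.

## 2 Preliminaries

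A *loss* is a convex function on $\mathbb R^d$ with a 1-Lipschitz gradient. A general smoothness constant $H$ is absorbed into $K$. Proximal steps are included, since the maps $w\mapsto w-\nabla f(w)$, for losses $f$, are exactly the proximal maps of closed proper convex functions [3]. Every loss satisfies [4, Theorem 2.1.5]

$$\Delta_f(y,y'):=f(y)-f(y')-\langle\nabla f(y'),y-y'\rangle-\tfrac12\|\nabla f(y)-\nabla f(y')\|^2\ \ge 0. \tag{2}$$

A *method* is a strictly lower triangular matrix $K\in\mathbb R^{m\times m}$. An averaged output can be included as an extra row. We write $w=(w_1,\dots,w_m)$ and $\|w\|^2=\sum_t\|w_t\|^2$, and let $K$ act blockwise. The *run* (1) is then $w+Kg=a$, where $g_t=\nabla f_t(w_t)$.

We assume $\nabla f_t(0)=0$. This costs one round: query the gradients at the origin, subtract the corresponding linear terms from the losses, and move their effect into $a$.

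An *$n$-round simulator* knows $K$ and $a$. In each round it chooses at most $b$ pairs $(t,y)$ and receives $f_t(y)$ and $\nabla f_t(y)$. It may be randomized, and its queries may have any norm. The width $b$ is any finite number that does not depend on $d$. Writing $\hat w$ for its output, define

$$E_n=\inf_{\text{simulators}}\ \sup_{d,\ f_1,\dots,f_m,\ \|a\|\le1}\ \mathbb E\|\hat w-w\|.$$

**Definition.** Let $0\le\theta<1$. A pair of vectors $(w,g)$ is *$\theta$-admissible* if
$$\langle w-g,\,g\rangle\ \ge\ -\theta\,\|w-g\|\,\|g\|.$$
The *amplification* of $K$, with the supremum taken over all dimensions, is
$$\Gamma(\theta)=\Gamma_K(\theta)=\sup\{\|w\|:\ \|w+Kg\|\le1,\ \text{every }(w_t,g_t)\text{ is }\theta\text{-admissible}\}.$$

Admissibility implies $(1-\theta^2)\|g_t\|^2\le\|w_t\|^2$. Since $K$ is strictly triangular, $1\le\Gamma(\theta)<\infty$.

At $\theta=0$ the condition is co-coercivity, and $\Gamma(0)$ is the worst-case Lipschitz constant of the map $a\mapsto w$. Positive $\theta$ lets the angle between $g$ and $w-g$ exceed a right angle by $\arcsin\theta$. We call $\sup\{\theta:\Gamma(\theta)\le G\}$ the *phase margin* at level $G$. One should think of $G$ as polynomial in $m$.

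**Existing results.** Computing a trajectory in parallel is the subject of parallel-in-time integration [5], which has been applied to gradient methods in [6]. Maleki et al. [7] preserve the SGD iterates to first order. The round bounds for Picard iteration in parallel sampling [8, 9] are linear in the time horizon. Closest in aim is Gonzalez et al. [10], who relate the Lyapunov exponent of a recursion to the convergence of a parallel Newton method. We know of no earlier upper and lower bounds that match for every method (1). The form of our answer is analogous to the semidefinite characterization of quantum query complexity [11].

**Borrowed tools.** Viewing a method as a linear system in feedback with gradients follows [12]. Gram-matrix relaxations come from performance estimation [13] and the lossless S-procedure [14]. Algorithm 1 combines Peaceman–Rachford splitting [15] with the averaging step of accelerated methods [4]. The lower bound combines exponential conjugation [16] with random rotations [17]. Algorithm 2 draws on negative momentum [18], multilevel sampling [19] and dyadic anchor points [20].

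> **Algorithm 1: Accelerated simulation**
>
> Parameters: $\gamma_1,\dots,\gamma_m>0$. Let $Q=(I+\operatorname{diag}(\gamma)+K)^{-1}$ and $u^0=p^0=g^0=0$.
>
> For $j=1,\dots,n$, compute $G^j=Q(a-u^{j-1})$. Then, for all $t$ in parallel:
> 1. Set $v_t^j=u_t^{j-1}+2\gamma_tG^j_t$.
> 2. Set $y_t^j=v_t^j/\gamma_t+(1-1/\gamma_t)p_t^{j-1}$ if $\gamma_t\ge1$, and $y_t^j=v_t^j+(1-\gamma_t)g_t^{j-1}$ otherwise.
> 3. Query $g_t^j=\nabla f_t(y_t^j)$ and set $p_t^j=y_t^j-g_t^j$.
> 4. Set $u_t^j=v_t^j-2\gamma_tg_t^j$ if $\gamma_t\ge1$, and $u_t^j=2p_t^j-v_t^j$ otherwise.
>
> Return $\hat w=a-KQ(a-u^n)$.

For the second algorithm, say that $K$ has *depth* at most $D$ if the indices split into $D$ ordered layers, with $K_{ts}\neq0$ only when $s$ is in an earlier layer than $t$. Let $i(t)$ be the layer of $t$. For $j\ge1$, put $j_0=j$, and for $k\ge1$ let $j_k$ be the largest multiple of $2^{k-1}$ strictly below $j$.

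> **Algorithm 2: Mini-batched simulation**
>
> Parameters: $\nu\in(0,\frac14]$, $S\ge2$, and a number of passes $J$.
>
> Let $M=\lceil\log_2(1/\nu)\rceil$, let $\tau_k=2^{-k}/M$ for $2\le k\le M$, and let $\tau_1=1-\nu-\sum_{k\ge2}\tau_k$.
>
> For each layer $i$ and each $0\le k<M$, draw once an independent Bernoulli variable $\chi_{i,k}$ with mean $q_k=\min\{1,\,8\nu/(S\tau_{k+1})\}$. Set $y^0=0$.
>
> For $j=1,\dots,J$ and $t=1,\dots,m$, define
> $$z_t^j=a_t-\sum_{s<t}K_{ts}\hat g_s^j,\qquad y_t^j=\nu z_t^j+\sum_{k=1}^M\tau_k\,y_t^{j_k},$$
> $$\hat g_t^j=\nabla f_t(y_t^{j_M})+\sum_{k=0}^{M-1}\frac{\chi_{i(t),k}}{q_k}\Big(\nabla f_t(y_t^{j_k})-\nabla f_t(y_t^{j_{k+1}})\Big).$$
>
> Skip the terms with $\chi=0$, and store every gradient that is computed. Return $\hat w=z^J$.

## 3 Simulation Guarantees

The first two theorems show that $\Gamma$ and the sequence $(E_n)$ control each other.

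**Theorem 1.** For every method $K$ and every $\theta\in(0,1)$, there are parameters $\gamma_t$, obtained from a semidefinite program in $K$ and $\theta$, such that Algorithm 1 satisfies
$$\|\hat w-w\|\le\sqrt{2/\theta}\;\Gamma(\theta)\,e^{-\theta n/4}\,\|a\|$$
for all $n\ge0$, all losses and all $a$.

Each round uses one gradient per loss and one multiplication by a fixed $m\times m$ matrix. No higher derivatives are assumed to exist.

**Theorem 2.** For every method $K$ and every $\theta\in(0,1)$, with $\zeta=\sqrt{(1+\theta)/(1-\theta)}$,
$$\Gamma(\theta)\le1+4\sum_{n\ge0}\zeta^{\,n+1}E_n .$$

The sum is finite because $E_n=0$ for $n\ge m-1$. Also $\zeta\le e^{2\theta}$ for $\theta\le\frac12$.

**Corollary 3.** For every method, and all $G\ge1$ and $N\ge2$:

(a) If $\Gamma(1/N)\le G$, then $E_n\le\sqrt{2N}\,G\,e^{-n/(4N)}$ for all $n$.

(b) If $E_n\le G\,e^{-n/N}$ for all $n$, then $\Gamma(1/(4N))\le14NG$.

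(c) If $0<\theta<\frac1{16}$ and $1\le n+1\le\frac1{2\theta}\log\frac{\Gamma(\theta)}{8m\Gamma(0)}$, then
$$E_n\ge\frac{\sqrt\theta\;\Gamma(\theta)^2}{32\,m^2\,\Gamma(16\theta)}.$$

Parts (a) and (b) are the characterization. Up to polynomial prefactors, **a method can be simulated with $O(N)$ rounds per digit if and only if its phase margin is $\Omega(1/N)$.** Part (c) gives lower bounds at a single accuracy.

The last theorem concerns a limited number of processors. Its hypothesis involves only ordinary stability, for the method with all steps multiplied by $S$.

**Theorem 4.** Let $K$ have depth at most $D$. Let $S\ge2$, $\delta\in(0,1]$ and $\Lambda=\log(4D\,\Gamma_{SK}(0)/\delta)$. With $\nu=\min\{\frac14,\sqrt{S\Lambda/D}\}$ and $J=\lceil8\Lambda/\nu\rceil$, Algorithm 2 achieves $\mathbb E\|\hat w-w\|^2\le\delta^2\|a\|^2$. It can be scheduled with $b$ gradients per round in an expected number of rounds
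$$O\left(\sqrt{\frac{D\Lambda}{S}}+\Lambda+\frac{m\Lambda}{b}\Big(1+\frac{\log^2(2D)}{S}\Big)\right).$$

We outline the arguments here. Complete proofs are in the Appendix.

**Proof sketch for Theorem 1.** Duality provides a weight $\lambda_t$ and a scale $\gamma_t$ for each loss. In these coordinates, the known linear part of (1) is a contraction. Peaceman–Rachford splitting would therefore converge at rate $\theta$ if we had proximal maps at the scales $\gamma_t$. We replace each such map by one gradient and an average with memory $\max\{\gamma_t,1/\gamma_t\}$. Triangularity of $K$ forces this memory to be at most $2/\theta$, so the rate survives.

**Proof sketch for Theorem 2.** An admissible pair need not come from a convex function. It does come from a convex quadratic on a line of copies of the space, once copy $k$ is weighted by $\zeta^k$. This quadratic couples only neighboring copies. Large amplification therefore means that a convex run reaches distant copies, while a simulator can advance only one copy per round.

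**Proof sketch for Theorem 4.** The query points of a layer do not depend on that layer's coins. The gradient estimates are thus unbiased, even though all passes share the same coins. Averaging with anchors at every dyadic lag pays for their variance.

## 4 Simulating with Mini-Batches

We now evaluate the bounds on specific methods. SGD with step size $\eta$ on $H$-smooth losses has $K_{ts}=h:=\eta H$. The case $h=1$ is an arbitrary composition of proximal maps. Douglas–Rachford splitting, with $m$ odd, is
$$w_{2i}=w_{2i-1}-2g_{2i-1},\qquad w_{2i+1}=w_{2i-1}-g_{2i-1}-g_{2i}.$$

**Proposition 5.** There is an absolute constant $C$ such that the following hold for large $m$.

(a) If $0<h<2$ and $C\log m\le\Lambda\le mh(2-h)$, simulating SGD to error $e^{-\Lambda}$ takes $\Theta\big(\sqrt{mh\Lambda/(2-h)}\big)$ rounds.

(b) Simulating Douglas–Rachford splitting to error $m^{-C}$ takes $\Theta(m)$ rounds.

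The table summarizes these regimes, within the ranges of the proposition.

| Method | $\log\Gamma(\theta)$, up to $O(\log m)$ | Rounds for error $m^{-C}$ |
|---|---|---|
| SGD, $h\le1$ | $\Theta(mh\theta^2)$ | $\Theta(\sqrt{mh\log m})$ |
| SGD, $h=2-\varepsilon\ge1$ | $\Theta(m\theta^2/(\varepsilon+\theta))$ | $\Theta(\sqrt{m\log m/\varepsilon})$ |
| Douglas–Rachford | $\Theta(m\theta)$ | $\Theta(m)$ |

All three have $\Gamma(0)=O(m)$. What distinguishes them is how quickly $\Gamma$ grows with $\theta$. In particular, SGD loses its parallelism as the step size approaches the stability limit $2/H$.

Next, suppose only $b$ gradients are available per round. Consider $D$ iterations in which several workers each take a gradient step with $h\le1$, and then mix their states by any doubly stochastic matrix. This covers serial, mini-batch, local and decentralized SGD.

With $S=2/h$, each iteration of $SK$ is nonexpansive. Writing $w_{(i)}$ for the stacked layer $i$, we get $\|w_{(i+1)}\|\le\|w_{(i)}\|+\|a_{(i)}\|+\|a_{(i+1)}\|$, and so $\Gamma_{SK}(0)\le2D$. Theorem 4 then reproduces the run in $\tilde O(1+\sqrt{hD}+m/b)$ rounds.

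For serial SGD, the speedup is near-linear up to $b\approx\sqrt m$ with the constant step size of the separable case, and up to $b\approx m^{3/4}$ with $h\approx m^{-1/2}$. These are the batch sizes allowed by the optimal risk bound of [2]. The oracle is used differently here: each example is evaluated polylogarithmically many times on average, at its own query points.

## 5 Summary

The parallel complexity of a fixed-step gradient method is governed by its phase margin. One semidefinite program supplies both the algorithm and the obstruction.

The lower bounds are for worst-case sequences of losses in high dimension. A particular data distribution may be easier. The model also excludes adaptive step sizes and non-Euclidean mirror maps. The main remaining question is the trade-off between rounds and total work for a general method, since Theorem 4 reaches near-linear work only when the step sizes have room to grow.

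## A Complete Proofs

The proofs use two lemmas, which are stated and proved in Section A.6.

### A.1 Accelerated Simulation

**Proof of Theorem 1.** Lemma A.1 gives $\lambda_t\ge0$ and $\gamma_t>0$ with $\omega_t:=\max\{\gamma_t,1/\gamma_t\}\le2/\theta$, such that all vector sequences $P,G$ satisfy

$$\|P+G\|^2+\sum_t\lambda_t\Big(2\langle P_t,G_t\rangle+\frac\theta{\gamma_t}\|P_t\|^2+\theta\gamma_t\|G_t\|^2\Big)\le\Gamma(\theta)^2\,\|P+G+KG\|^2. \tag{3}$$

For the true run, put $p=w-g$, $u_t=p_t-\gamma_tg_t$ and $v_t=p_t+\gamma_tg_t$. Define
$$A_j=\sum_t\frac{\lambda_t}{\gamma_t}\|u_t^j-u_t\|^2,\qquad B_j=\sum_t\frac{\lambda_t}{\gamma_t}\|v_t^j-v_t\|^2 .$$

*The linear step.* Let $P_t^j=u_t^{j-1}+\gamma_tG_t^j$. Then
$$P^j+G^j+KG^j=a,\qquad P_t^j-\gamma_tG_t^j=u_t^{j-1},\qquad P_t^j+\gamma_tG_t^j=v_t^j.$$
Apply (3) to $(P^j-p,\,G^j-g)$. The right side vanishes. By polarization, the sum on the left equals $\frac12(B_j-A_{j-1})+\frac\theta2(B_j+A_{j-1})$. Hence

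$$2\|a-KG^j-w\|^2+(1+\theta)B_j\le(1-\theta)A_{j-1}. \tag{4}$$

This also holds for $j=n+1$, where $a-KG^{n+1}=\hat w$.

*The gradient step.* Fix $t$ and drop it from the notation. Put $y^0=0$, so that $g^j=\nabla f(y^j)$ and $p^j=y^j-g^j$ for all $j\ge0$.

With $F=f-\frac12\|\nabla f\|^2$, the quantity in (2) can be written as
$$\Delta(y,y')=F(y)-F(y')-\big\langle\nabla f(y'),\ (y-\nabla f(y))-(y'-\nabla f(y'))\big\rangle .$$
Substitution gives three identities:
$$\begin{aligned}
\langle p^j-p,\,g^j-g\rangle&=\Delta(y^j,w)+\Delta(w,y^j),\\
\langle p^j-p^{j-1},\,g^j-g\rangle&=\Delta(y^j,w)-\Delta(y^{j-1},w)+\Delta(y^{j-1},y^j),\\
\langle p^j-p,\,g^j-g^{j-1}\rangle&=\Delta(w,y^j)-\Delta(w,y^{j-1})+\Delta(y^j,y^{j-1}).
\end{aligned}$$

Make the following definitions.

- If $\gamma\ge1$, let $\tilde p=p^j+(\omega-1)(p^j-p^{j-1})$, $\tilde g=g^j$ and $\phi^j=\Delta(y^j,w)$.
- If $\gamma<1$, let $\tilde p=p^j$, $\tilde g=g^j+(\omega-1)(g^j-g^{j-1})$ and $\phi^j=\Delta(w,y^j)$.

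In both cases, steps 2–4 of the algorithm give $\tilde p+\gamma\tilde g=v^j$ and $\tilde p-\gamma\tilde g=u^j$. The identities and $\Delta\ge0$ then yield
$$\frac{\|v^j-v\|^2-\|u^j-u\|^2}{4\gamma}=\langle\tilde p-p,\,\tilde g-g\rangle\ge\omega\phi^j-(\omega-1)\phi^{j-1}.$$

*Contraction.* Let $V_j=A_j+4\sum_t\lambda_t\omega_t\phi_t^j$. Sum the last inequality with weights $4\lambda_t$. Using (4) and $\omega_t\le2/\theta$,
$$V_j\le B_j+4\sum_t\lambda_t(\omega_t-1)\phi_t^{j-1}\le(1-\theta/2)V_{j-1}.$$
The first identity at $j=0$ gives $0\le\phi_t^0\le\langle p_t,g_t\rangle$. Applying (3) to $(p,g)$,
$$V_0\le\sum_t\lambda_t\Big(\frac{\|p_t\|^2}{\gamma_t}+\gamma_t\|g_t\|^2+\frac8\theta\langle p_t,g_t\rangle\Big)\le\frac4\theta\,\Gamma(\theta)^2\|a\|^2.$$
Finally, (4) gives $\|\hat w-w\|^2\le V_n/2\le(2/\theta)\,\Gamma(\theta)^2e^{-\theta n/2}\|a\|^2$. ∎

### A.2 The Lower Bound

**Proof of Theorem 2.** Take $\theta$-admissible pairs $(w_t,g_t)$ in $\mathbb R^{d_0}$ such that $a=w+Kg$ has $\|a\|\le1$. We must bound $\|w\|$. By Lemma A.2,
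$$g_t=\mu_t\,(r_t+\zeta r_t')\,\langle r_t+\zeta^{-1}r_t',\,w_t\rangle,$$
where $\mu_t\in[0,1]$, $r_t\perp r_t'$ and $\|r_t\|^2+\|r_t'\|^2=1$.

*Step 1: lift to convex quadratics.* Let $\mathcal H$ be the orthogonal sum of copies of $\mathbb R^{d_0}$, indexed by levels $k=-m,\dots,m$. Write $x[k]$ for the vector $x$ placed at level $k$, and $X^{(k)}$ for the level-$k$ component of $X$. Define
$$e_{t,k}=r_t[k]+r_t'[k+1]\quad(-m\le k<m),\qquad \mathsf A_t=\mu_t\sum_ke_{t,k}e_{t,k}^\top .$$
For fixed $t$ the vectors $e_{t,k}$ are orthonormal, so $\frac12\langle X,\mathsf A_tX\rangle$ is a loss. Let $W$ be the run on these losses from the starting points $a_t[0]$. By induction, $W_t$ is supported on the levels $|k|\le t-1$.

Put $\pi(X)=\sum_k\zeta^kX^{(k)}$. For $X$ supported on $|k|<m$,
$$\pi(\mathsf A_tX)=\mu_t(r_t+\zeta r_t')\,\langle r_t+\zeta^{-1}r_t',\,\pi(X)\rangle.$$
A second induction gives $\pi(W_t)=w_t$. Therefore

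$$\|w\|\le\sum_k\zeta^k\,\|W^{(k)}\|. \tag{5}$$

Let $W^{>n}$ be the part of $W$ on the levels $|k|>n$. Steps 2 and 3 show that $E_n\ge\|W^{>n}\|$. We may assume $n<m$.

*Step 2: hide the levels.* Fix an $n$-round simulator of width $b$. Let $U:\mathcal H\to\mathbb R^d$ be a uniformly random linear isometry. For $R=\|W\|+1$ and $\varepsilon>0$, set
$$C_t=\{y:\ \|y\|\le R,\ |\langle Ue_{t,k},y\rangle|\le\varepsilon\text{ for all }k\},\qquad f_t=\tfrac{\mu_t}2\operatorname{dist}(\cdot,C_t)^2.$$
These are losses with $\nabla f_t(0)=0$. Use the starting points $U(a_t[0])$.

If $\|y\|\le R$, the projection of $y$ onto $C_t$ just clips its coordinates along the vectors $Ue_{t,k}$, because clipping does not increase the norm. So $\nabla f_t(y)$ is within $\varepsilon\sqrt{2m}$ of $U\mathsf A_tU^\top y$. For small $\varepsilon$, the run is therefore $UW_\varepsilon$, where $W_\varepsilon$ does not depend on $U$ or $d$, and $W_\varepsilon\to W$ as $\varepsilon\to0$.

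*Step 3: one level per round.* Let $C_t^i\supseteq C_t$ be defined by the ball constraint and only the constraints with $-i\le k<i$. Consider a modified interaction that answers round $i$ using $C_t^i$ in place of $C_t$. Its transcript through round $i$ depends only on the simulator's seed and on the restriction of $U$ to the levels $|k|\le i$.

Consider a query in round $i$ of this interaction. Condition on the seed and on $U$ at the levels $|k|<i$. This fixes the query $(t,y)$. Condition also on $U(r_t'[i])$ and $U(r_t[-i])$. This fixes $C_t^i$, and hence the projection $y'$ of $y$ onto it, which satisfies $\|y'\|\le R$.

Since $r_t\perp r_t'$, each omitted vector $e_{t,k}$ is orthogonal to every vector whose image has been fixed. Thus $Ue_{t,k}$ is uniform on the unit sphere of a subspace of dimension at least $d-\dim\mathcal H$, and
$$\Pr\big(|\langle Ue_{t,k},y'\rangle|>\varepsilon\big)\le\frac{R^2}{\varepsilon^2(d-\dim\mathcal H)}.$$
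If no omitted constraint is violated, then $y'\in C_t$. In that case $y'$ is also the projection onto $C_t$, and the modified answer is the true answer. A union bound over at most $2mnb$ events shows that the two interactions agree except with probability $\xi_d$, where $\xi_d\to0$ as $d\to\infty$.

Let $U'$ equal $U$ on the levels $|k|\le n$ and $-U$ on the others. It has the same law as $U$, and it produces the same modified transcript. With probability at least $1-2\xi_d$, the simulator therefore returns the same output for $U$ and $U'$. The two runs are at distance $2\|W_\varepsilon^{>n}\|$, so its expected error is at least $(1-2\xi_d)\|W_\varepsilon^{>n}\|$. Letting $d\to\infty$ and then $\varepsilon\to0$ gives $E_n\ge\|W^{>n}\|$.

*Step 4: sum over levels.* A zero-round simulator cannot distinguish the quadratics of Step 1 from zero losses, whose run is $a[0]$. Hence $\|W^{(0)}\|\le\|W\|\le1+2E_0$. By Cauchy–Schwarz, the levels $\pm(n+1)$ contribute at most $\sqrt2\,\zeta^{n+1}E_n$ to (5). Since $2+\sqrt2\le4$, the theorem follows. ∎

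### A.3 The Characterization

**Proof of Corollary 3.** Part (a) is Theorem 1 with $\theta=1/N$.

For (b), take $\theta=1/(4N)$, so that $\zeta\le e^{1/(2N)}$. Theorem 2 gives
$$\Gamma(\theta)\le1+\frac{4Ge^{1/(2N)}}{1-e^{-1/(2N)}}\le1+4e^{1/4}(2N+1)G\le14NG.$$

For (c), the hypothesis implies $\Gamma(\theta)\ge2$. The sum in Theorem 2 has fewer than $m$ nonzero terms, so some $j$ satisfies
$$e^{2\theta(j+1)}E_j\ge\Gamma(\theta)/(8m).$$
Returning zero shows that $E_j\le\Gamma(0)$. Hence $j\ge n$ and $E_n\ge E_j$. Theorem 1 at $16\theta$ gives $e^{4\theta j}E_j\le\Gamma(16\theta)/\sqrt{8\theta}$. Divide the square of the displayed inequality by this one, and use $\sqrt8\,e^{-4\theta}\ge2$. ∎

### A.4 Mini-Batched Simulation

**Proof of Theorem 4.** Write $\Gamma=\Gamma_{SK}(0)$. Apply Lemma A.1 to $SK$ with $\theta=0$, drop the $\alpha$ and $\beta$ terms, and rescale $G$ by $S$. This gives $\lambda_t\ge0$ such that all sequences $X,G$ satisfy

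$$\|X\|^2+\sum_t\lambda_t\Big(\langle X_t,G_t\rangle-\frac1S\|G_t\|^2\Big)\le\Gamma^2\|X+KG\|^2. \tag{6}$$

The weights of the algorithm satisfy $\tau_1\ge\frac12$, $\ \tau_1\ge\dots\ge\tau_M$ and $\sum_k\tau_k2^{k-1}\le2$. Also $\frac1{2\nu}\le2^{M-1}<\frac1\nu$.

*Error.* Define
$$\psi_t(y)=f_t(y)-f_t(w_t)-\langle g_t,y-w_t\rangle\ge0,\qquad \Psi_j=\mathbb E\sum_t\lambda_t\psi_t(y_t^j).$$
Fix $j$, and put $d_{t,k}=\nabla f_t(y_t^j)-\nabla f_t(y_t^{j_k})$, so that $d_{t,0}=0$. Add the inequalities $\Delta_{f_t}(y_t^{j_k},y_t^j)\ge0$ with weights $\tau_k$, and $\Delta_{f_t}(w_t,y_t^j)\ge0$ with weight $\nu$. The result is

$$\psi_t(y_t^j)\le\sum_k\tau_k\psi_t(y_t^{j_k})+\nu\langle\nabla\psi_t(y_t^j),z_t^j-w_t\rangle-\frac\nu2\|\nabla\psi_t(y_t^j)\|^2-\frac12\sum_k\tau_k\|d_{t,k}\|^2. \tag{7}$$

By induction over layers, the points $y_t$ and $z_t$ of all passes are determined by the coins of the layers before $i(t)$. Given those coins, $\hat g_t^j-g_t$ has mean $\nabla\psi_t(y_t^j)$ and variance
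$$\sum_{k=0}^{M-1}\Big(\frac1{q_k}-1\Big)\|d_{t,k+1}-d_{t,k}\|^2\le\frac S{4\nu}\sum_{k=0}^{M-1}\tau_{k+1}\big(\|d_{t,k}\|^2+\|d_{t,k+1}\|^2\big)\le\frac S{2\nu}\sum_{k=1}^M\tau_k\|d_{t,k}\|^2 .$$

Apply (6) to $X=z^j-w$ and $G=\hat g^j-g$, for which the right side is zero. Taking expectations and using $S\ge2$,
$$\mathbb E\|z^j-w\|^2+\mathbb E\sum_t\lambda_t\langle\nabla\psi_t(y_t^j),z_t^j-w_t\rangle\le\mathbb E\sum_t\lambda_t\Big(\frac12\|\nabla\psi_t(y_t^j)\|^2+\frac1{2\nu}\sum_k\tau_k\|d_{t,k}\|^2\Big).$$
Combining this with (7) gives
$$\Psi_j+\nu\,\mathbb E\|z^j-w\|^2\le\sum_{k=1}^M\tau_k\Psi_{j_k}.$$
We have $j-j_k\le2^{k-1}$, and
$$\sum_k\tau_ke^{\nu2^{k-1}/4}\le\sum_k\tau_k\big(1+\nu2^{k-1}/2\big)\le1.$$
By induction on $j$, it follows that $\Psi_j+\nu\,\mathbb E\|z^j-w\|^2\le e^{-\nu j/4}\Psi_0$.

Inequality (2) gives $\psi_t(0)\le\langle w_t,g_t\rangle-\frac12\|g_t\|^2$, so $\Psi_0\le\Gamma^2\|a\|^2$ by (6). Since $1/\nu\le4\sqrt D$,
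$$\mathbb E\|z^J-w\|^2\le4\sqrt D\,e^{-2\Lambda}\,\Gamma^2\|a\|^2\le\delta^2\|a\|^2.$$

*Number of gradients.* The gradient at $y_t^0=0$ is known. The first term of $\hat g_t^j$ needs at most $J/2^{M-1}\le2\nu J$ evaluations over all passes. An active coin $\chi_{i(t),0}$ needs at most $J$, and an active coin with $k\ge1$ needs at most $J/2^{k-1}$. Since $q_0\le16\nu/S$ and $q_k\le16\nu M2^k/S$, the expected total is at most $m\nu J(2+32M^2/S)$.

*Schedule.* Call layer $i$ *fast* if $\chi_{i,0}=1$. The point $y_t^j$ depends on a gradient $\nabla f_s(y_s^{j'})$ only if $s$ lies in an earlier layer and either $j'<j$, or $j'=j$ and that layer is fast. We can therefore evaluate $\nabla f_t(y_t^j)$, if it is needed, at stage
$$j+\#\{\text{fast layers before }i(t)\}.$$
The expected number of stages is at most $J+16\nu D/S$. Splitting the stages into batches of size $b$ adds at most the total number of gradients divided by $b$. Substituting $\nu$, $J$ and $M=O(\log(2D))$ proves the bound. ∎

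### A.5 The Examples

**Proof of Proposition 5.** Throughout, $\theta\le\frac12$.

(a) Let $\sigma$ be the largest ratio $\|w-hg\|/\|w\|$ over $\theta$-admissible pairs. If $\langle w-g,g\rangle\ge0$, the ratio is at most 1.

Otherwise, the proof of Lemma A.2 gives $g=\Pi w$, where $\Pi$ is a rank-one projection of a plane, $\|\Pi\|_F^2=1+\rho^2$ and $\rho^2\le\theta^2/(1-\theta^2)$. Conversely, the cosine of the angle between the range and kernel of any such $\Pi$ is at most $\theta$ in absolute value. So $(w,\Pi w)$ is admissible for every $w$.

The matrix $I-h\Pi$ has determinant $1-h$ and squared Frobenius norm $2-2h+h^2(1+\rho^2)$. Computing its top singular value gives
$$\sigma=\tfrac12\Big(\sqrt{(2-h)^2+h^2\rho^2}+h\sqrt{1+\rho^2}\Big),\qquad\rho^2=\frac{\theta^2}{1-\theta^2}.$$
In particular, $\log\sigma=\Theta\big(h\theta^2/(2-h+\theta)\big)$.

For SGD, $w_{t+1}=w_t-hg_t+a_{t+1}-a_t$. This gives $\Gamma(\theta)\le2m\sigma^{m-1}$. Equal starting points and an extremal pair at every step give $\Gamma(\theta)\ge\sigma^{m-1}/\sqrt m$. With $T=mh/(2-h)$, we obtain
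$$\log\Gamma(\theta)=\Theta(T\theta^2)\pm O(\log m)\qquad\text{for }\theta\le\min\{\tfrac12,\,2-h\}.$$

The hypotheses imply $\sqrt{\Lambda/T}\le2-h$ and $T\le4m^2$. Take $\theta=c\sqrt{\Lambda/T}$ for a small absolute constant $c$. Theorem 1 gives error $e^{-\Lambda}$ in $O(\sqrt{T\Lambda})$ rounds.

For small $c$ we also have $\log\Gamma(16\theta)\le\Lambda/2+O(\log m)$. If $C$ is large, Corollary 3(c) then gives $E_n>e^{-\Lambda}$ for all $n\le c'\sqrt{T\Lambda}$, with an absolute constant $c'>0$.

(b) At $h=2$, the formula for $\sigma$ shows that admissible pairs satisfy $\|w-2g\|\le\zeta\|w\|$. Conversely, for any $w'\perp w$ with $\|w'\|=\zeta\|w\|$, the pair $(w,(w-w')/2)$ is admissible and has $w-2g=w'$.

A Douglas–Rachford iteration averages its input with the result of two such reflections. It therefore expands norms by at most $(1+\zeta^2)/2=1/(1-\theta)$. The choice $w\mapsto w'\mapsto\zeta^2w$ attains this factor. Accounting for the starting points as in (a),
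$$\log\Gamma(\theta)=\tfrac{m-1}2\log\tfrac1{1-\theta}\pm O(\log m).$$
Corollary 3(c), with $\theta=C'\log m/m$ for a large constant $C'$, gives $E_n\ge m^{-O(1)}$ for $n\le m/10$. Running the method sequentially gives the matching upper bound. ∎

### A.6 Some Technical Lemmas

**Lemma A.1.** For $\theta\in[0,1)$, the number $\Gamma(\theta)^2$ is the least $c$ for which there exist $\lambda_t,\alpha_t,\beta_t\ge0$ with $\alpha_t\beta_t\ge\theta^2\lambda_t^2$ such that all vector sequences $P,G$ satisfy

$$\|P+G\|^2+\sum_t\Big(2\lambda_t\langle P_t,G_t\rangle+\alpha_t\|P_t\|^2+\beta_t\|G_t\|^2\Big)\le c\,\|P+G+KG\|^2. \tag{8}$$

This is a semidefinite program, since (8) is a $2m\times2m$ linear matrix inequality. If $\theta>0$, an optimal solution yields parameters $\gamma_t$ that satisfy (3) and $\gamma_t+1/\gamma_t\le2/\theta$.

*Proof.* Let $Z\succeq0$ be the Gram matrix of $P_1,\dots,P_m,G_1,\dots,G_m$. The dimension is unrestricted, so every $Z\succeq0$ occurs. Introduce real variables $\xi_t$. Then $\Gamma(\theta)^2$ is the supremum of $\|P+G\|^2$ subject to
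$$\|P+G+KG\|^2\le1,\qquad\langle P_t,G_t\rangle+\theta\xi_t\ge0,\qquad\begin{pmatrix}\|P_t\|^2&\xi_t\\ \xi_t&\|G_t\|^2\end{pmatrix}\succeq0 .$$
This is a semidefinite program in $(Z,\xi)$ with finite value. It is strictly feasible: take $\xi=0$, make different pairs $(P_t,G_t)$ orthogonal, and give each pair a small multiple of $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ as its Gram matrix. So the dual optimum is attained and has the same value.

Give the three constraints the multipliers $c$, $2\lambda_t$ and $\left(\begin{smallmatrix}\alpha_t&\varrho_t\\ \varrho_t&\beta_t\end{smallmatrix}\right)\succeq0$. The Lagrangian is bounded above exactly when $\varrho_t=-\theta\lambda_t$ and (8) holds, and its supremum is then $c$. This proves the first claim.

Now let $\theta>0$. If $\lambda_t=0$, set $\gamma_t=1$. Otherwise set $\gamma_t=\sqrt{\beta_t/\alpha_t}$. In both cases $\theta\lambda_t/\gamma_t\le\alpha_t$ and $\theta\lambda_t\gamma_t\le\beta_t$, so (8) implies (3).

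Finally, apply (3) in dimension one, with $G$ the $t$-th unit vector and $P=-G-KG$. The right side is zero. Since $K_{tt}=0$, we have $P_t=-1$, and all terms other than the $t$-th are nonnegative. Hence $\lambda_t\big(\theta(\gamma_t+1/\gamma_t)-2\big)\le0$. This gives the bound on $\gamma_t$ when $\lambda_t>0$, and the bound is immediate when $\gamma_t=1$. ∎

**Lemma A.2.** Let $(w,g)$ be $\theta$-admissible and let $\zeta=\sqrt{(1+\theta)/(1-\theta)}$. There are $\mu\in[0,1]$ and orthogonal vectors $r,r'$ with $\|r\|^2+\|r'\|^2=1$ such that
$$g=\mu\,(r+\zeta r')\,\langle r+\zeta^{-1}r',\,w\rangle .$$

*Proof.* Put $p=w-g$. If $g=0$, take $\mu=0$. If $g\ne0$ and $\langle p,g\rangle\ge0$, take $r=g/\|g\|$, $r'=0$ and $\mu=\|g\|^2/\langle g,w\rangle$.

In the remaining case, $p$ and $g$ span a plane, and the cosine of their angle lies in $[-\theta,0)$. Let $l$ be the unit vector in this plane with $l\perp p$ and $\langle l,g\rangle>0$. The cosine of the angle between $l$ and $g$ lies in $[\sqrt{1-\theta^2},1]$.

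For orthogonal $r,r'$ in the plane with $\|r'\|^2=x$ and $\|r\|^2=1-x$,
$$\langle r+\zeta r',\,r+\zeta^{-1}r'\rangle=1,\qquad\|r+\zeta r'\|^2\,\|r+\zeta^{-1}r'\|^2=1+\frac{4x(1-x)\theta^2}{1-\theta^2}.$$
As $x$ ranges over $[0,\frac12]$, the cosine between these two vectors takes every value in $[\sqrt{1-\theta^2},1]$. Choose $x$ to match the angle between $g$ and $l$. After an isometry of the plane, $g=c\,(r+\zeta r')$ for some $c>0$, and $r+\zeta^{-1}r'$ is parallel to $l$. Then $\langle r+\zeta^{-1}r',\,p+g\rangle=c$, so $\mu=1$ works. ∎
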